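\documentclass[12pt]{article}

\usepackage{amssymb, amsmath, amsthm, amsfonts}
\usepackage{booktabs}
\usepackage{bm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Cov{\mathrm{Cov}}
\def\op{\mathrm{op}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{\bf Sharp exponents in the strong Gaussian approximation of U-statistics of independent, non-identically distributed observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the worst-case error of strong Gaussian approximation for the sequential process of an $\R^d$-valued U-statistic of order two, computed from $n\ge d$ independent observations whose laws may differ. Suppose that the H\'ajek projections at all sample sizes are bounded by one in $L^q$, $q>2$, that the degenerate kernels are bounded by one in $L^2$, and that there are at most $K-1$ change points. The error is then
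$\min\{1,(Kd/n)^{1/2-1/q}\}+K^{1/q}n^{1/q-1/2}$.
Thus sequential approximation can fail in dimension one even though the statistic is nearly Gaussian at each fixed time. For arbitrarily many changes, we find the error when the centered kernel is also bounded in $L^r$, $2\le r\le q$, and the drift is H\"older of order $\nu\in[0,1]$. In fixed dimension it is polynomially larger than the Koml\'os--Major--Tusn\'ady rate exactly when $r<q$. For $r=2$ and $\nu=0$, the exponent of $1/n$ is $(q-2)/(2q+4)$ if $q\le6$ and $(q-2)/(3q-2)$ if $q\ge6$. The lower bounds hold against every Gaussian process. They use a bilinear kernel and triangular arrays consisting of a deterministic trend plus i.i.d.\ noise. An application to the CUSUM process is given.
\end{abstract}

\vspace{0.5cm}
\noindent\textbf{Keywords: change points, high-dimensional statistics, lower bounds, strong Gaussian approximation, U-statistics}

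\newpage

\section{Introduction}\label{sec:intro}

A U-statistic averages a symmetric kernel $\bm h$ over all pairs of observations. \citet{Hoeffding1948} already allowed the observations to be independent without being identically distributed. This generality is needed in change-point analysis, where the laws differ under every alternative. There one must also follow the statistic as the sample grows, and in current applications its dimension $d$ may be large.

Let $\bm T_k$ be the centered and scaled U-statistic of the first $k$ out of $n$ observations, as defined in Section~\ref{sec:pre}. A strong Gaussian approximation is a Gaussian process $\bm W_k$, defined on the same probability space, for which
\[
\max_{2\le k\le n}\|\bm T_k-\bm W_k\|_2
\]
is small. \citet{LiCaiHu2026} give two results under an $L^q$ bound $B$ on the H\'ajek projection and a second-moment bound on the degenerate kernel. Write $\kappa=1/2-1/q$ and ignore logarithms. Their Theorem~1 couples the whole process of an i.i.d.\ sample with error $B(d/n)^{\kappa/2}$. Their Theorem~2 allows different laws and has error $B(d/n)^{\kappa}$, but couples only the terminal value $\bm T_n$. We ask how far the two statements can be combined and improved.

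For sums, non-identical distributions do not affect the rate. The rate $n^{-\kappa}$ of \citet{KMT1976}, which is optimal by \citet{Breiman1967}, was extended to arbitrary independent real summands by \citet{Sakhanenko1985}. In dimension $d$, \citet{Zaitsev2007} retains this power of $n$ at the cost of a large power of $d$ and a condition on the covariances. For a single sum of bounded i.i.d.\ vectors, \citet{Zhai2018} and \citet{EMZ2020} obtain nearly optimal dependence on $d$. From the latter result, \citet{MiesSteland2023} derive the sequential rate $(d/n)^{\kappa/2}$ used by \citet{LiCaiHu2026}. Lower bounds in Hilbert space are given by \citet{GotzeZaitsev2011}, and \citet{CMU2026} compare the available couplings.

For U-statistics, invariance principles and strong approximations mostly concern identically distributed data; see \citet{Hall1979}, \citet{DKP2022} and \citet{CaiHuLi2026}. Heterogeneous samples of a fixed size are studied by \citet{HanQian2018}, and scalar CUSUM processes with one change by \citet{DVW2026}. In high dimensions, distributional approximations are available for maximum-type statistics \citep{Chen2018,LiuLiu2026} and for Hilbert norms \citep{ChakrabortyDas2026}. We know of no earlier result that identifies the effect of heterogeneity on the sequential coupling rate.

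Our main finding is that for U-statistics this effect can be polynomial, and we compute its exponent. Impose the assumptions of \citet{LiCaiHu2026} at every sample size, with a common bound $B$, and allow at most $K$ regimes. For $d\le n$, Theorem~\ref{thm:regimes} shows that the worst-case error is, up to logarithms,
\[
B\left[\min\{1,(Kd/n)^{\kappa}\}+K^{1/q}n^{-\kappa}\right].
\]
In particular, these assumptions give no sequential approximation when $K$ is unrestricted. If the centered kernel is also bounded by $B$ in $L^2$, then the worst-case error over all independent samples is, again up to logarithms,
\[
B\left[(d/n)^{\frac{q-2}{3q-2}}+n^{-\frac{q-2}{2q+4}}\right].
\]
Both exponents exceed the exponent $\kappa/2$ of \citet{LiCaiHu2026}, and both are smaller than $\kappa$. This is a special case of Theorem~\ref{thm:drift}, which covers kernel moments of every order between $2$ and $q$, as well as smoothly drifting laws.

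The loss comes from the linear part of the Hoeffding decomposition. When the laws differ, the projection of $X_i$ depends on the observations with which it has been paired so far. Later observations can therefore make the process display many different sums of the same early data. Our lower bounds combine this mechanism with two classical obstructions: lattice structure \citep{GotzeZaitsev2011,Zhai2018} and a single large summand \citep{Breiman1967}. Our upper bounds use the martingale embedding of \citet{EMZ2020}, with an operator-norm estimate in place of their trace estimate, and a multiscale expansion of the projection in the sample size.

Section~\ref{sec:main} states the main results. Section~\ref{sec:app} treats the CUSUM process and three robust kernels, and Section~\ref{sec:conclude} discusses limitations. All proofs are in the supplemental materials that follow.

\section{Main results}\label{sec:main}

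\subsection{Preliminaries}\label{sec:pre}

A \emph{model} consists of independent random vectors $X_1,\dots,X_n$ in some $\R^p$, with laws $F_1,\dots,F_n$, and a measurable symmetric kernel $\bm h:\R^p\times\R^p\to\R^d$ such that $\bm h(X_i,X_j)$ is square integrable for $i\ne j$. The whole model, including $p$, may depend on $n$. Throughout,
\[
n\ge2,\qquad 1\le d\le n,\qquad 2<q\le\infty,\qquad \kappa=\frac12-\frac1q,\qquad B>0 .
\]
The letters $c,C$ denote positive absolute constants. For a random vector, $\|\bm\xi\|_{L^t}$ is the $L^t$ norm of $\|\bm\xi\|_2$. We write $\|\cdot\|_F$ and $\|\cdot\|_{\op}$ for the Frobenius and operator norms, and $e_1,e_2,\dots$ for standard basis vectors.

For $i\ne j$ put
\begin{gather*}
\bm\theta_{ij}=\E\bm h(X_i,X_j),\qquad
\bm\pi_{ij}=\E\{\bm h(X_i,X_j)\mid X_i\}-\bm\theta_{ij},\\
\bm f_{ij}=\bm h(X_i,X_j)-\bm\theta_{ij}-\bm\pi_{ij}-\bm\pi_{ji}.
\end{gather*}
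The H\'ajek projection of $X_i$ at sample size $k\ge\max(i,2)$ is
\[
\bm g_{i,k}=\bm g_{i,k}(X_i)=\frac1{k-1}\sum_{j\le k,\ j\ne i}\bm\pi_{ij}.
\]
Let $\bm U_k=\binom k2^{-1}\sum_{i<j\le k}\bm h(X_i,X_j)$. The sequential process and its Hoeffding decomposition are
\begin{equation}\label{eq:hoeffding}
\bm T_k=\frac{k}{2\sqrt n}(\bm U_k-\E\bm U_k)
=\underbrace{\frac1{\sqrt n}\sum_{i\le k}\bm g_{i,k}}_{\bm L_k}
+\frac1{\sqrt n(k-1)}\sum_{i<j\le k}\bm f_{ij},\qquad 2\le k\le n.
\end{equation}
A centered Gaussian process with the same covariance function as $\{\bm L_k\}$ is called \emph{matched}. For i.i.d.\ data, this is the Gaussian partial-sum process of \citet{LiCaiHu2026}.

One family of models supplies the lower bounds.

\begin{example}[Bilinear kernel with a trend]\label{exa:bilinear}
Let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ copies of a bounded, centered random $d\times m$ matrix $\zeta$, and let $y_1,\dots,y_n\in\R^m$ be deterministic. Take
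\[
X_i=(\zeta_i,y_i),\qquad \bm h\{(x,y),(x',y')\}=xy'+x'y .
\]
The observations differ only in their means. Here $\bm\theta_{ij}=\bm 0$, $\bm f_{ij}=\bm 0$, $\bm\pi_{ij}=\zeta_iy_j$, and
\begin{equation}\label{eq:weights}
\bm g_{i,k}=\zeta_iw_{i,k},\qquad w_{i,k}=\frac1{k-1}\sum_{j\le k,\ j\ne i}y_j .
\end{equation}
\end{example}

\subsection{Sequential Gaussian approximation with change points}\label{sec:regimes}

We begin with the following conditions.
\begin{itemize}
\item[(A1)] $\|\bm g_{i,k}\|_{L^q}\le B$ for all $2\le k\le n$ and $i\le k$.
\item[(A2)] $\|\bm f_{ij}\|_{L^2}\le B$ for all $i\ne j$.
\item[(A3)] The set $\{1,\dots,n\}$ splits into at most $K$ intervals, called regimes, on each of which $F_i$ is constant.
\end{itemize}
Assumption (A1) is condition (A1*) of \citet{LiCaiHu2026}, imposed at every sample size with $b_i=B$. Their coordinatewise bound $D_2$ gives (A2) when $B\ge D_2\sqrt d$.

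\begin{theorem}\label{thm:regimes}
Let $1\le K\le n$ and
\[
\rho_1=\min\{1,(Kd/n)^{\kappa}\}+K^{1/q}n^{-\kappa}.
\]
\begin{itemize}
\item[(i)] There is a model as in Example~\ref{exa:bilinear} that satisfies (A1)--(A3) and has the following property. For every Gaussian process $\{\bm W_k\}$, with any mean and covariance, and every coupling,
\[
\P\Big\{\max_{2\le k\le n}\|\bm T_k-\bm W_k\|_2\ge cB\rho_1\Big\}\ge\frac1{256}.
\]
\item[(ii)] Every model satisfying (A1)--(A3) can be coupled with a matched Gaussian process so that
\[
\E\max_{2\le k\le n}\|\bm T_k-\bm W_k\|_2\le CB\rho_1(\log n)^{7/2}.
\]
\end{itemize}
\end{theorem}

The number of regimes thus multiplies the dimension. For $B=1$ and $q<\infty$, a vanishing worst-case error requires both $Kd=o(n)$ and $K=o(n^{(q-2)/2})$. These conditions suffice if they hold with a polynomial margin. For $K=1$ and $B\asymp\sqrt d$, the critical dimension is $n^{(q-2)/(2q-2)}$ up to logarithms, whereas \citet{LiCaiHu2026} need $d$ below $n^{(q-2)/(3q-2)}$.

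The next lemma drives part (i). It shows that a trend can display the $m$ columns of $\sum_{i\le N}\zeta_i$ one after another, while keeping all the projections under control.

\begin{lemma}\label{lem:trend}
Let $\varepsilon=10^{-9}$ and let $m$ be an integer with $1\le m\le\max(1,\varepsilon n)$. There are integers $(1-\varepsilon)n\le N=k_1<\dots<k_m=n$ and two choices of $y_1,\dots,y_n\in\R^m$ for which the weights \eqref{eq:weights} satisfy
\[
\|w_{i,k}\|_1\le16\quad(i\le k),\qquad w_{i,k_v}=e_v\quad(i\le N,\ v\le m).
\]
The first choice is piecewise constant with at most $m$ pieces. The second satisfies, for all $\nu\in[0,1]$,
\begin{equation}\label{eq:smoothtrend}
\|y_j\|_1\le Cm,\qquad \|y_j-y_{j'}\|_1\le Cm^{1+\nu}(|j-j'|/n)^\nu .
\end{equation}
\end{lemma}

For the upper bounds we must therefore couple many sums at once. The following proposition does this.

\begin{proposition}\label{prop:array}
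Let $(\bm Y_{i,v})_{v\in V}$, $1\le i\le n$, be independent arrays of centered random vectors in $\R^d$. Suppose that the finite set $V$ is partitioned into groups $V_1,\dots,V_J$. Let $u\in[2,\infty]$, $b>0$ and $m_1,\dots,m_J\ge1$. Assume that, for each $i$ and $j$, at most $m_j$ of the vectors $\bm Y_{i,v}$, $v\in V_j$, are not almost surely zero, and that
\[
\|\bm Y_{i,v}\|_{L^u}\le b\,m_j^{-(1/2-1/u)},\qquad v\in V_j .
\]
Put $\Lambda=2+\log(nd|V|)$ and $M=(\E\max_{i,v}\|\bm Y_{i,v}\|_2^2)^{1/2}$. Then the sums $\bm S_{k,v}=\sum_{i\le k}\bm Y_{i,v}$ can be coupled with a centered Gaussian array $(\bm G_{k,v})$ of the same covariance so that
\[
\frac1{\sqrt n}\,\E\max_{k\le n,\,v\in V}\|\bm S_{k,v}-\bm G_{k,v}\|_2
\le C\Lambda^{7/2}\sqrt J\,b\,(d/n)^{1/2-1/u}+C\Lambda\frac{M}{\sqrt n}.
\]
\end{proposition}

\begin{remark}\label{rem:fixed}
Take $|V|=1$ in Proposition~\ref{prop:array}. Under (A1)--(A2), each single $\bm T_k$ then has a Gaussian coupling with error $CB(d/n)^\kappa(\log n)^{7/2}$, whatever $K$ is. So the dependence on $K$ in Theorem~\ref{thm:regimes} is a sequential effect.

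This agrees, up to logarithms, with Theorem~2 of \citet{LiCaiHu2026} for equal moment bounds $b_i$. We use equal bounds because the quadratic mean of the $b_i$ that appears there does not suffice in general. For $h(x,y)=x+y$, $X_1=\pm\sqrt n$ with equal probabilities, and $X_2=\dots=X_n=0$, that mean equals one, yet $T_n=\pm1$ for every $n$.
\end{remark}

\subsection{Sequential Gaussian approximation under general drift}\label{sec:drift}

We now allow the law to change at every step, and replace (A3) by a condition on the kernel. Let $2\le r\le q$ and $0\le\nu\le1$.
\begin{itemize}
\item[(A3$'$)] For all $i$ and all $j,j'\ne i$,
\[
\|\bm h(X_i,X_j)-\bm\theta_{ij}\|_{L^r}\le B,\qquad
\|\bm\pi_{ij}-\bm\pi_{ij'}\|_{L^r}\le2B\,(|j-j'|/n)^\nu .
\]
\end{itemize}
For $\nu=0$ the second inequality follows from the first, so no smoothness is assumed. For $\nu>0$ it says that $F_j$, as seen through the kernel, is H\"older continuous in $j/n$. Assumption (A3$'$) implies (A2), because $\bm f_{ij}$ is an orthogonal projection of the centered kernel. When $r=q$ it also implies (A1). Define
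\[
\delta=\frac{1/r-1/q}{1+\nu},\qquad
\alpha=\frac{\kappa}{1+\delta},\qquad
\beta=\frac12-\frac1{q(1-\delta)},\qquad
\rho_2=(d/n)^\alpha+n^{-\beta}.
\]

\begin{theorem}\label{thm:drift}
Let $2\le r\le q$ and $0\le\nu\le1$.
\begin{itemize}
\item[(i)] There is a model as in Example~\ref{exa:bilinear} that satisfies (A1) and (A3$'$) and has the following property. For every Gaussian process $\{\bm W_k\}$ and every coupling,
\[
\P\Big\{\max_{2\le k\le n}\|\bm T_k-\bm W_k\|_2\ge cB\rho_2\Big\}\ge\frac1{256}.
\]
\item[(ii)] Every model satisfying (A1) and (A3$'$) can be coupled with a matched Gaussian process so that
\[
\E\max_{2\le k\le n}\|\bm T_k-\bm W_k\|_2\le CB\rho_2(\log n)^{11/2}.
\]
\end{itemize}
\end{theorem}

If $r=q$, then $\alpha=\beta=\kappa$, and heterogeneity costs at most logarithms. If $r<q$, then $\alpha<\kappa$, even for Lipschitz drift. In that case $\alpha\le\beta$ exactly when $q(1-\delta)\ge4$. In fixed dimension there is therefore a phase transition, and it always occurs at the rate $n^{-1/4}$. Below the transition the error is caused by one large summand, and above it by lattice structure. For $r=2$ the transition is at $q=6$ when $\nu=0$, and at $q=14/3$ when $\nu=1$. Table~\ref{tab:rates} lists some values.

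\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcccc}
\toprule
Setting & Exponent & $q=4$ & $q=6$ & $q=\infty$\\
\midrule
i.i.d., bound of \citet{LiCaiHu2026} & $\frac{q-2}{4q}$ & $1/8$ & $1/6$ & $1/4$\\
\midrule
i.i.d., or $r=q$ & $\frac{q-2}{2q}$ & $1/4$ & $1/3$ & $1/2$\\
$r=2$, $\nu=1$ & $\min\{\frac{2(q-2)}{5q-2},\frac{3(q-2)}{6q+4}\}$ & $3/14$ & $2/7$ & $2/5$\\
$r=2$, $\nu=0$ & $\min\{\frac{q-2}{3q-2},\frac{q-2}{2q+4}\}$ & $1/6$ & $1/4$ & $1/3$\\
\bottomrule
\end{tabular}
\caption{The exponent of $1/n$ in the coupling error, for fixed $d$ and $B$, under (A1)--(A2). The last three rows are sharp.}
\label{tab:rates}
\end{table}

\section{Statistical applications}\label{sec:app}

\subsection{Application to change point analysis}

Let $n\ge4$ and let $\bm U_k^*$ be the U-statistic of $X_{k+1},\dots,X_n$. The first-versus-last CUSUM process is
\[
\bm{\mathcal C}_n(k)=\sqrt n\,\frac kn\Big(1-\frac kn\Big)(\bm U_k-\bm U_k^*),\qquad 2\le k\le n-2 .
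\]
\citet{LiCaiHu2026} couple it with a Brownian bridge when the data are i.i.d. The next theorem describes its fluctuations under alternatives with any number of changes. For a Gaussian process $\bm{\mathcal G}=\{\bm{\mathcal G}_k\}$, write
\[
\mathcal E(\bm{\mathcal G})=\max_{2\le k\le n-2}\|\bm{\mathcal C}_n(k)-\E\bm{\mathcal C}_n(k)-\bm{\mathcal G}_k\|_2 .
\]

\begin{theorem}\label{thm:cusum}
Let $n\ge4$. Consider the models that satisfy (A3$'$) and for which (A1) holds for both $(X_1,\dots,X_n)$ and $(X_n,\dots,X_1)$.
\begin{itemize}
\item[(i)] For one such model, $\P\{\mathcal E(\bm{\mathcal G})\ge cB\rho_2\}\ge1/256$ for every Gaussian process $\bm{\mathcal G}$ and every coupling.
\item[(ii)] Every such model has a coupling with $\E\,\mathcal E(\bm{\mathcal G})\le CB\rho_2(\log n)^{11/2}$. Here $\bm{\mathcal G}$ is centered Gaussian and has the covariance of the linear Hoeffding component of $\bm{\mathcal C}_n$.
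\end{itemize}
\end{theorem}

By part (ii), the test statistic $\max_k\|\bm{\mathcal C}_n(k)\|_2$ is approximated by $\max_k\|\E\bm{\mathcal C}_n(k)+\bm{\mathcal G}_k\|_2$ with the same error.

\subsection{Application to robust kernels}

For the three kernels considered by \citet{LiCaiHu2026}, we can take $r=q$ and $\nu=0$. Assumption (A1) then holds in both directions of time. The bounds below apply to $\bm T_k$ and to the centered CUSUM process, for independent observations with any number of changes and $d\le n$.

\begin{example}[Multivariate Gini's mean difference]
Let $h_\ell(x,y)=|x_\ell-y_\ell|$ and suppose that $\|X_{i\ell}-\E X_{i\ell}\|_{L^q}\le\sigma$ for all $i,\ell$. We may take $B=4\sigma\sqrt d$, so the error is at most $C\sigma\sqrt d\,(d/n)^\kappa(\log n)^{11/2}$.
\end{example}

\begin{example}[Characteristic dispersion parameter]
For $h_\ell(x,y)=\cos(x_\ell-y_\ell)$, take $q=\infty$ and $B=2\sqrt d$. The error is at most $Cd\,n^{-1/2}(\log n)^{11/2}$, with no moment condition on the data.
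\end{example}

\begin{example}[Spatial Kendall's tau matrix]
Let $\bm h(x,y)=\mathrm{vec}\{(x-y)(x-y)^\top\}/\|x-y\|_2^2$, with $\bm h(x,x)=\bm 0$. Here $d=p^2$, and we take $q=\infty$ and $B=2$. The error is at most $Cp\,n^{-1/2}(\log n)^{11/2}$, again with no moment condition.
\end{example}

\section{Concluding remark}\label{sec:conclude}

For i.i.d.\ data and a square-integrable kernel, the moments of the H\'ajek projection determine the exponent of strong approximation. For heterogeneous data they do not. The number of changes, the moments of the kernel and the smoothness of the drift all matter, in the way described by Theorems~\ref{thm:regimes} and~\ref{thm:drift}. In discussing dependent and nonstationary data, \citet{LiCaiHu2026} point to the degenerate remainder as the main difficulty. Our examples have no remainder, so the linear term is a separate difficulty that is already present under independence.

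The results have several limitations. The upper and lower bounds differ by powers of $\log n$, which we have not tried to optimize. The lower bounds are worst-case statements and hold with a fixed positive probability. Their examples depend on $n$, although Remark~\ref{rem:variants} removes this dependence along a subsequence when $\nu=0$ and $d$ is fixed. Finally, we do not treat dependent observations, kernels of higher order, or estimation of the covariance of the approximating process.

\appendix
\section*{Supplemental materials}

By scaling, we take $B=1$ in all proofs.

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:trend}}

If $m=1$, take $N=n$ and $y_j=1$. Let $m\ge2$, and set
\[
\omega=\lfloor\varepsilon n/m\rfloor\ge1,\qquad N=n-(m-1)\omega,\qquad k_v=N+(v-1)\omega .
\]
Then $N\ge(1-\varepsilon)n$, $N-1\ge n/2$ and $n/\omega\le2m/\varepsilon$. For $2\le v\le m$ let
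\[
z_v=(k_v-1)e_v-(k_{v-1}-1)e_{v-1}-\omega e_1,
\]
so that $\|z_v\|_1\le3n$. Given a probability vector $(\psi_1,\dots,\psi_\omega)$, define
\[
y_j=e_1\quad(j\le N),\qquad y_{k_{v-1}+t}=e_1+\psi_tz_v\quad(1\le t\le\omega).
\]
For $i\le N$, the sum $\sum_{j\le k_v,\,j\ne i}y_j$ telescopes to $(k_v-1)e_v$. Hence $w_{i,k_v}=e_v$.

For $k\le N$ we have $w_{i,k}=e_1$. For $k_{v-1}<k\le k_v$ there is $\Psi\in[0,1]$ with
\[
\sum_{j\le k}y_j=(k_{v-1}-1)e_{v-1}+(k-k_{v-1}+1)e_1+\Psi z_v .
\]
Therefore
\begin{equation}\label{eq:partialy}
\Big\|\sum_{j\le k}y_j\Big\|_1\le4n,\qquad\|y_k\|_1\le4n\qquad(1\le k\le n).
\end{equation}
For $k>N$ this gives $\|w_{i,k}\|_1\le8n/(n/2)=16$.

The first choice is $\psi_t=1/\omega$. The second is
\[
\psi_t=\frac{6t(\omega+1-t)}{\omega(\omega+1)(\omega+2)} .
\]
With $\psi_0=\psi_{\omega+1}=0$, it satisfies $\psi_t\le2/\omega$ and $|\psi_{t+1}-\psi_t|\le6/\omega^2$. Thus $\|y_j\|_1\le7n/\omega$ and $\|y_{j+1}-y_j\|_1\le36n/\omega^2$. It follows that
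\[
\|y_j-y_{j'}\|_1\le36\,\frac n\omega\min\Big\{1,\frac{|j-j'|}\omega\Big\}
\le36\Big(\frac n\omega\Big)^{1+\nu}\Big(\frac{|j-j'|}n\Big)^\nu ,
\]
which proves \eqref{eq:smoothtrend}. These estimates remain valid if the sequence is continued by $y_j=e_1$ for $j>n$. \qed

\subsection{Two obstructions to Gaussian coupling}

\begin{lemma}\label{lem:integer}
Let $R$ be an integer-valued random variable. Let $R'$ be a real convex function of a Gaussian vector, possibly degenerate, on the same probability space. Then
\[
\P(|R-R'|\ge1/4)\ge\min\{\P(R\le0)/2,\ \P(R=1)/8\}.
\]
\end{lemma}

\begin{proof}
Denote the left side by $p_*$, and put $p_0=\P(R\le0)$, $p_1=\P(R=1)$ and $F(t)=\P(R'\le t)$. Then
\[
F(1/4)\ge p_0-p_*,\qquad F(3/4)\le p_0+p_*,\qquad F(5/4)\ge p_0+p_1-p_* .
\]
Gaussian measures are log-concave \citep{Prekopa1971}, so $F(3/4)^2\ge F(1/4)F(5/4)$. If $p_*<p_0/2$, this yields $4p_0p_*\ge p_1(p_0-p_*)\ge p_0p_1/2$, and so $p_*\ge p_1/8$.
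\end{proof}

Let $m$ be a power of two and $A>0$. Let $\mathbf H$ be an $m\times m$ Hadamard matrix: its entries are $\pm1$ and $\mathbf H\mathbf H^\top=m\mathbf I$. We use it as in the standard lower bound for discrepancy \citep{Spencer1985}. Consider two symmetric laws for the $d\times m$ matrix $\zeta$.
\begin{itemize}
\item[(L)] Assume $dm\le n$. Each of the matrices $\pm Ae_ae_v^\top\mathbf H$, $a\le d$, $v\le m$, has probability $1/(2n)$. Otherwise $\zeta=0$.
\item[(S)] Each of the matrices $\pm Ae_1e_v^\top$, $v\le m$, has probability $1/(2nm)$. Otherwise $\zeta=0$.
\end{itemize}
Put $\eta=dm/n$ under (L) and $\eta=1/(nm)$ under (S). Each column of $\zeta$ has norm $A$ with probability $\eta$ and vanishes otherwise. Hence
\begin{equation}\label{eq:zetamoment}
\|\zeta z\|_{L^t}\le A\eta^{1/t}\|z\|_1,\qquad z\in\R^m,\quad 2\le t\le\infty .
\end{equation}
For a $d\times m$ matrix, write $|\mathbf M|=\max_v\|\mathbf Me_v\|_2$.

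\begin{lemma}\label{lem:obstruction}
Let $(1-\varepsilon)n\le N\le n$ and $\mathbf S=\sum_{i\le N}\zeta_i$. Let $\mathbf E$ have columns $\sum_{N<i\le n}\zeta_iw_i^{(v)}$, where the $w_i^{(v)}$ are deterministic and $\|w_i^{(v)}\|_1\le16$. Let $\mathbf G$ be any $d\times m$ matrix with jointly Gaussian entries on the same probability space. Then, with probability at least $1/256$,
\[
|\mathbf S+\mathbf E-\mathbf G|\ge
\begin{cases}
A\sqrt{dm}/100&\text{under (L)},\\
A/4&\text{under (S)}.
\end{cases}
\]
\end{lemma}

\begin{proof}
Under (L), write $\mathbf S=A\,\bm\Xi\mathbf H$ and $\mathbf G=A\,\mathbf Z\mathbf H$. The matrix $\mathbf Z$ is Gaussian. Each entry $\Xi_{av}$ is symmetric and integer valued, and
\[
\P(\Xi_{av}=1)\ge\frac N{2n}\Big(1-\frac1n\Big)^{N-1}\ge\frac18 .
\]
By Lemma~\ref{lem:integer}, $\P(|\Xi_{av}-Z_{av}|\ge1/4)\ge1/64$. The fraction of entries with $|\Xi_{av}-Z_{av}|\ge1/4$ thus has mean at least $1/64$. So this fraction is at least $1/128$ with probability at least $1/128$. On that event, $\|\bm\Xi-\mathbf Z\|_F\ge\sqrt{dm}/50$. Since $m^{-1/2}\mathbf H$ is orthogonal,
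\[
|\mathbf S+\mathbf E-\mathbf G|\ge m^{-1/2}\|\mathbf S+\mathbf E-\mathbf G\|_F
\ge A\|\bm\Xi-\mathbf Z\|_F-m^{-1/2}\|\mathbf E\|_F .
\]
By independence and \eqref{eq:zetamoment}, $m^{-1}\E\|\mathbf E\|_F^2\le256\,\varepsilon A^2dm$. The last term therefore exceeds $A\sqrt{dm}/100$ with probability at most $256\cdot10^4\varepsilon<1/256$. This proves the first case.

Under (S), $R=|\mathbf S|/A$ is integer valued, and
\[
\P(R=0)\ge(1-1/n)^n\ge\frac14,\qquad
\P(R=1)\ge\frac Nn\Big(1-\frac1n\Big)^{N-1}\ge\frac14 .
\]
Apply Lemma~\ref{lem:integer} with $R'=|\mathbf G|/A$. It gives $|\mathbf S-\mathbf G|\ge A/4$ with probability at least $1/32$. Finally, $\P(\mathbf E\ne0)\le\varepsilon$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:regimes}(i) and~\ref{thm:drift}(i)}

Given $x\in[1,n]$, let $m$ be the largest power of two not exceeding $\max(1,\varepsilon x)$. Then $\varepsilon x/2\le m\le x$. In Example~\ref{exa:bilinear}, use a trend from Lemma~\ref{lem:trend}, one of the laws (L) and (S), and
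\[
A=c_0\,\eta^{-1/q},
\]
where $c_0\le1/16$ is a small absolute constant. Assumption (A1) follows from \eqref{eq:zetamoment}, and (A2) is trivial.

The matrix with columns $\sqrt n\,\bm T_{k_v}$ has the form $\mathbf S+\mathbf E$ of Lemma~\ref{lem:obstruction}. Let $\mathbf G$ have columns $\sqrt n\,\bm W_{k_v}$. With probability at least $1/256$,
\begin{equation}\label{eq:twolower}
\max_k\|\bm T_k-\bm W_k\|_2\ge
\begin{cases}
c\,(xd/n)^\kappa&\text{under (L), provided }x\le n/d,\\
c\,x^{1/q}n^{-\kappa}&\text{under (S)}.
\end{cases}
\end{equation}

For Theorem~\ref{thm:regimes}, use the piecewise constant trend. Take $x=\min(K,n/d)$ under (L) and $x=K$ under (S). Since $m\le K$, (A3) holds. The bounds in \eqref{eq:twolower} are $c$ times the two terms of $\rho_1$, and we choose the law that gives the larger one.

For Theorem~\ref{thm:drift}, use the smooth trend. By \eqref{eq:smoothtrend} and \eqref{eq:zetamoment}, both inequalities of (A3$'$) hold as soon as
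\[
Cm^{1+\nu}A\eta^{1/r}=Cc_0\,(m\eta^\delta)^{1+\nu}\le1 .
\]
For small $c_0$ it is enough that $m\eta^\delta\le1$. This holds with
\[
x=(n/d)^{\delta/(1+\delta)}\ \text{ under (L)},\qquad x=n^{\delta/(1-\delta)}\ \text{ under (S)}.
\]
Both choices are admissible, because $0\le\delta\le1/2$. The bounds in \eqref{eq:twolower} become $c(d/n)^\alpha$ and $cn^{-\beta}$, and again we choose the larger. \qed

\begin{remark}\label{rem:variants}
(a) For $d=1$, the same lower bounds hold for the inner-product kernel $h(x,y)=x^\top y$. Take $X_i=\gamma\zeta_i^\top+y_i/\gamma$. The centered kernel differs from that of Example~\ref{exa:bilinear} by the degenerate term $\gamma^2\zeta_i\zeta_j^\top$, which tends to zero uniformly as $\gamma\to0$. It suffices to halve $c_0$ and take $\gamma$ small.

(b) For fixed $d$ and $\nu=0$, the bound of Theorem~\ref{thm:drift}(i) holds for infinitely many $n$ with a single kernel and a single sequence of real observations. The examples have finite supports, so they can be relabeled by disjoint sets of real numbers. Concatenate examples of sizes $n_1,n_2,\dots$, and set $\bm h=\bm 0$ between different blocks. Assumptions (A1) and (A3$'$) persist. If $n_j$ is large enough compared with the earlier blocks, the process at the times $k_v$ of block $j$ is multiplied by deterministic factors in $[1/2,1]$ and perturbed by at most $1/n_j$.
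\end{remark}

\section{Proofs of the upper bounds}\label{app:upper}

We use two standard facts repeatedly. First, two joint laws with a common marginal can be realized on one probability space. Second, for $\lambda\ge2$ and at most $e^\lambda$ random vectors $\bm\xi_w$,
\begin{equation}\label{eq:max}
\E\max_w\|\bm\xi_w\|_2\le e\max_w\|\bm\xi_w\|_{L^\lambda},\qquad
\|\bm\xi_w\|_{L^\lambda}^2\le\sum_\ell\|e_\ell^\top\bm\xi_w\|_{L^\lambda}^2 .
\end{equation}
In particular, if the $\bm\xi_w$ are centered Gaussian vectors or Rademacher sums, then
\begin{equation}\label{eq:maxsub}
\E\max_w\|\bm\xi_w\|_2\le C\sqrt\lambda\,\max_w\|\bm\xi_w\|_{L^2}.
\end{equation}

\subsection{A coupling for bounded summands}

The construction in Steps 1 and 2 below is that of \citet{EMZ2020}, which builds on \citet{Eldan2016}. We give an elementary version of the embedding. Step 3 replaces their trace estimate.

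\begin{lemma}\label{lem:bounded}
Let $\bm\xi_1,\dots,\bm\xi_n$ be independent centered vectors in $\R^D$ with $\|\bm\xi_i\|_2\le1$, and let $\bm S=\sum_i\bm\xi_i$. Let $\mathcal A$ be a finite set of $d\times D$ matrices, and put $\lambda=2+\log(nD|\mathcal A|)$. There is a coupling with $\bm G\sim\mathcal N(\bm 0,\Cov\,\bm S)$ such that
\[
\E\max_{\mathbf A\in\mathcal A}\|\mathbf A(\bm S-\bm G)\|_2\le C\lambda^{5/2}\max_{\mathbf A\in\mathcal A}\|\mathbf A\|_F .
\]
\end{lemma}

\begin{proof}
We may assume that the $\bm\xi_i$ have finite support. Indeed, replace $\bm\xi_i$ by its conditional expectation given its cell in a finite partition of the unit ball into sets of diameter at most $1/n$. The new sum $\bm S'$ satisfies $\E\|\bm S-\bm S'\|_2^2\le1/n$. A Gaussian pair $(\bm G,\bm G')$ with the covariance of $(\bm S,\bm S')$ satisfies the same bound.

\emph{Step 1: embedding.} The centered laws on a finite set form a polytope whose extreme points have affinely independent supports. So the law of $\bm\xi_i$ is a mixture of centered laws on the vertices of simplices. Choose the simplex at time zero. Run a Brownian motion from the origin inside it. Whenever the motion reaches a lower-dimensional face, continue inside that face, and stop at a vertex. This gives independent martingales
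\[
\bm M_i(t)=\int_0^t\mathbf P_i(s)\,d\mathbb B_i(s),\qquad\|\bm M_i(t)\|_2\le1 .
\]
Here the $\mathbb B_i$ are standard Brownian motions in $\R^D$, and $\mathbf P_i(s)$ is an orthogonal projection that is nonzero exactly before the stopping time $\tau_i$.

Since $\|\bm M_i(t)\|_2^2-\int_0^t\Tr\mathbf P_i(s)\,ds$ is a martingale, the conditional expectation of $(\tau_i-t)_+$ given the past at time $t$ is at most one. Markov's inequality and iteration give $\P(\tau_i>2j)\le2^{-j}$ for integers $j\ge0$. A law on the vertices of a simplex is determined by its mean. Hence $\bm M_i(\infty)$ has the law of $\bm\xi_i$, and we identify the two.

\emph{Step 2: the Gaussian vector.} Put $\mathbf Q_t=\sum_i\mathbf P_i(t)$ and $\bar{\mathbf Q}_t=\E\mathbf Q_t$. The martingale $\sum_i\bm M_i$ has quadratic variation $\int\mathbf Q_t\,dt$. On an extension of the space there is therefore a standard Brownian motion $\mathbb B$ with $\sum_i\bm M_i(t)=\int_0^t\mathbf Q_s^{1/2}\,d\mathbb B(s)$. Define
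\[
\bm G=\int_0^\infty\bar{\mathbf Q}_t^{1/2}\,d\mathbb B(t).
\]
This vector is Gaussian with covariance $\int_0^\infty\bar{\mathbf Q}_t\,dt=\Cov\,\bm S$.

Let $t_0=2\lceil\log_2n\rceil$. The contributions of $t>t_0$ to $\bm S$ and to $\bm G$ both have second moment
\[
\sum_i\E\|\bm M_i(\infty)-\bm M_i(t_0)\|_2^2\le4\sum_i\P(\tau_i>t_0)\le4 .
\]
It remains to bound $\bm\Delta=\int_0^{t_0}(\mathbf Q_t^{1/2}-\bar{\mathbf Q}_t^{1/2})\,d\mathbb B(t)$.

\emph{Step 3: the square roots.} Fix $t$ and omit it from the notation. We claim that
\begin{equation}\label{eq:sqrt}
\big\|\,\|\mathbf Q^{1/2}-\bar{\mathbf Q}^{1/2}\|_{\op}\big\|_{L^\lambda}\le C\lambda^{3/2}.
\end{equation}
We use the matrix Bernstein inequality \citep[Theorem 1.4]{Tropp2012}. For independent centered symmetric $D\times D$ matrices with $\|\mathbf Y_i\|_{\op}\le b$ and $\|\sum_i\E\mathbf Y_i^2\|_{\op}\le\sigma^2$, it states that
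\[
\P\Big(\Big\|\sum_i\mathbf Y_i\Big\|_{\op}\ge x\Big)\le2D\exp\Big(-\frac{x^2}{2\sigma^2+2bx/3}\Big).
\]
Since $\lambda\ge\log(2D)$, the $L^\lambda$ norm of $\|\sum_i\mathbf Y_i\|_{\op}$ is at most $C(\sigma\sqrt\lambda+b\lambda)$.

For $s>0$, let $\mathbf R=(\bar{\mathbf Q}+s\mathbf I)^{-1/2}$ and $\mathbf Y_i=\mathbf R(\mathbf P_i-\E\mathbf P_i)\mathbf R$, and write $\mathbf Y(s)=\sum_i\mathbf Y_i$. Then $\|\mathbf Y_i\|_{\op}\le1/s$. Because $\bar{\mathbf Q}\preceq n\mathbf I$,
\[
\sum_i\E\mathbf Y_i^2\preceq\sum_i\E(\mathbf R\mathbf P_i\mathbf R)^2\preceq\frac1s\,\mathbf R\bar{\mathbf Q}\mathbf R\preceq\frac{n}{s(n+s)}\,\mathbf I .
\]
Next,
\[
(\bar{\mathbf Q}+s\mathbf I)^{-1}-(\mathbf Q+s\mathbf I)^{-1}=\mathbf R\big[\mathbf I-\{\mathbf I+\mathbf Y(s)\}^{-1}\big]\mathbf R .
\]
The left side has norm at most $1/s$. The right side has norm at most $2\|\mathbf Y(s)\|_{\op}/s$ when $\|\mathbf Y(s)\|_{\op}\le1/2$. So the norm is always at most $s^{-1}\min\{1,2\|\mathbf Y(s)\|_{\op}\}$. Insert this into the identity
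\[
\mathbf Q^{1/2}-\bar{\mathbf Q}^{1/2}=\frac1\pi\int_0^\infty s^{1/2}\big\{(\bar{\mathbf Q}+s\mathbf I)^{-1}-(\mathbf Q+s\mathbf I)^{-1}\big\}\,ds .
\]
By Minkowski's inequality, the left side of \eqref{eq:sqrt} is at most
\[
C\int_0^\lambda\frac{ds}{\sqrt s}
+C\int_\lambda^\infty\Big\{\frac{\sqrt\lambda}{s}\sqrt{\frac n{n+s}}+\frac\lambda{s^{3/2}}\Big\}ds
\le C\sqrt\lambda\,(1+\log n).
\]
This proves \eqref{eq:sqrt}.

\emph{Step 4: conclusion.} A real continuous martingale $Z$ starting at zero satisfies $\|Z_t\|_{L^\lambda}\le2\sqrt\lambda\,\|\langle Z\rangle_t^{1/2}\|_{L^\lambda}$ \citep{CarlenKree1991}. Together with \eqref{eq:sqrt} and Minkowski's inequality, this gives
\[
\|x^\top\bm\Delta\|_{L^\lambda}\le C\sqrt{\lambda t_0}\,\lambda^{3/2}\|x\|_2\le C\lambda^{5/2}\|x\|_2,\qquad x\in\R^D .
\]
Apply this to the rows of each $\mathbf A\in\mathcal A$ and use \eqref{eq:max}.
\end{proof}

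\subsection{Proof of Proposition~\ref{prop:array}}

Put $a=b(n/d)^{1/u}$, so that $a\sqrt{d/n}=b(d/n)^{1/2-1/u}$. Let
\[
R_{i,j}=\Big(\sum_{v\in V_j}\|\bm Y_{i,v}\|_2^2\Big)^{1/2}.
\]
Minkowski's inequality gives $\|R_{i,j}\|_{L^u}\le b\,m_j^{1/u}$. Hence $\P(R_{i,j}>a)\le m_jd/n$; for $u=\infty$ this probability is zero. For $v\in V_j$ define
\[
\bm\eta_{i,v}=\bm Y_{i,v}\one\{R_{i,j}>a\},\qquad
\bm Y''_{i,v}=\bm\eta_{i,v}-\E\bm\eta_{i,v},\qquad
\bm Y'_{i,v}=\bm Y_{i,v}-\bm Y''_{i,v}.
\]
By H\"older's inequality,
\begin{equation}\label{eq:tailvar}
\sum_i\E\|\bm\eta_{i,v}\|_2^2\le n\,b^2m_j^{-(1-2/u)}(m_jd/n)^{1-2/u}=a^2d .
\end{equation}
Let $\bm S'$ and $\bm S''$ be the arrays of partial sums of $\bm Y'$ and $\bm Y''$.

\emph{The bounded part.} The array $(\bm Y'_{i,v})_{v\in V}$ is the centered version of an array of Euclidean norm at most $a\sqrt J$. Its norm is therefore at most $2a\sqrt J$. We use the dyadic decomposition familiar from the Rademacher--Menshov inequality. There are at most $2n$ dyadic intervals $I\subset\{1,\dots,n\}$. With $n_0=1+\lfloor\log_2n\rfloor$, each $i$ lies in at most $n_0$ of them, and each $\{1,\dots,k\}$ is a disjoint union of at most $n_0$ of them. The vectors
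\[
\bm\xi_i=\frac{\big(\bm Y'_{i,v}\one\{i\in I\}\big)_{I,v}}{2a\sqrt{Jn_0}}
\]
have norm at most one. Moreover $\bm S'_{k,v}=2a\sqrt{Jn_0}\,\mathbf A_{k,v}\sum_i\bm\xi_i$, where $\mathbf A_{k,v}$ adds at most $n_0$ coordinate blocks of size $d$. Thus $\|\mathbf A_{k,v}\|_F\le\sqrt{dn_0}$. Lemma~\ref{lem:bounded} gives a centered Gaussian array $\bm G'$, with the covariance of $\bm S'$, such that
\[
\E\max_{k,v}\|\bm S'_{k,v}-\bm G'_{k,v}\|_2\le C\Lambda^{7/2}a\sqrt{Jd}.
\]

\emph{The remainder.} Extend the space so that $(\bm G',\bm G'')$ is centered Gaussian with the joint covariance of $(\bm S',\bm S'')$. Then $\bm G=\bm G'+\bm G''$ has the covariance of $\bm S$. By \eqref{eq:maxsub} and \eqref{eq:tailvar},
\[
\E\max_{k,v}\|\bm G''_{k,v}\|_2\le Ca\sqrt{\Lambda d}.
\]
For $\bm S''$ we argue as in \citet[Lemmas 8 and 9]{CCK2015}. Let $\Gamma=\max_v\sum_i\|\bm\eta_{i,v}\|_2^2$. Symmetrization and a conditional application of \eqref{eq:maxsub} give
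\[
\E\max_{k,v}\|\bm S''_{k,v}\|_2\le C\sqrt{\Lambda\,\E\Gamma}.
\]
The same two steps, followed by the Cauchy--Schwarz inequality, give
\[
\E\Gamma\le a^2d+C\sqrt\Lambda\,\E\max_v\Big(\sum_i\|\bm\eta_{i,v}\|_2^4\Big)^{1/2}
\le a^2d+C\sqrt\Lambda\,M\sqrt{\E\Gamma}.
\]
Hence $\sqrt{\E\Gamma}\le a\sqrt d+C\sqrt\Lambda\,M$. Adding the bounds for $\bm S'-\bm G'$, $\bm G''$ and $\bm S''$ completes the proof. \qed

\subsection{Reduction to Proposition~\ref{prop:array}}\label{app:reduction}

As in \citet{LiCaiHu2026}, the degenerate term is handled by a martingale argument. The sums $\bm D_k=\sum_{i<j\le k}\bm f_{ij}$ form a martingale, and $\E\|\bm D_k\|_2^2\le k^2/2$ by orthogonality and (A2). Doob's inequality on each range $2^s<k\le\min(2^{s+1},n)$ gives
\[
\E\max_{2\le k\le n}\frac{\|\bm D_k\|_2^2}{(k-1)^2}\le C\log n .
\]
So $\E\max_k\|\bm T_k-\bm L_k\|_2\le C\sqrt{(\log n)/n}$. Since $\rho_1,\rho_2\ge n^{-1/2}$, it suffices to couple $\bm L_k$.

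We shall construct centered functions $\bm Y_{i,v}$ of $X_i$, and numbers $c_{k,v}$ not depending on $i$, such that
\begin{equation}\label{eq:expansion}
\bm g_{i,k}=\sum_vc_{k,v}\bm Y_{i,v}\qquad\text{for all }i\le k,\ 2\le k\le n.
\end{equation}
Then $\bm L_k=n^{-1/2}\sum_vc_{k,v}\bm S_{k,v}$, and the process $\bm W_k=n^{-1/2}\sum_vc_{k,v}\bm G_{k,v}$ is matched. The expected maximal distance between $\bm L_k$ and $\bm W_k$ is at most $\max_k\sum_v|c_{k,v}|$ times the bound of Proposition~\ref{prop:array}.

\subsection{Proof of Theorem~\ref{thm:regimes}(ii)}

Let $i^\circ$ be the first index in the regime of $i$. For $k\ge\max(i,2)$, the functions $\bm g_{i,k}(\cdot)$ and $\bm g_{i^\circ,k}(\cdot)$ coincide, because $F_i=F_{i^\circ}$. Let $V$ consist of the points $\max(x,2)$ and $y$ for all regimes $[x,y]$ with $y\ge2$. Then $|V|\le2K$. Put
\[
\bm Y_{i,v}=\bm g_{i^\circ,v}(X_i)\quad\text{if }v\ge i^\circ,\qquad \bm Y_{i,v}=\bm 0\quad\text{otherwise}.
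\]
By (A1), $\|\bm Y_{i,v}\|_{L^q}\le1$. Hence $M\le(2Kn)^{1/q}$.

Fix a regime $[x,y]$ with $y\ge2$, and let $x'=\max(x,2)$. If $i^\circ\le x$, the map $k\mapsto(k-1)\bm g_{i^\circ,k}$ is affine on $[x',y]$, since all its increments are the same function. For $k=tx'+(1-t)y$ with $t\in[0,1]$, and $i\le k$, it follows that
\[
\bm g_{i,k}=\frac{t(x'-1)}{k-1}\,\bm Y_{i,x'}+\frac{(1-t)(y-1)}{k-1}\,\bm Y_{i,y}.
\]
This is \eqref{eq:expansion} with $\sum_v|c_{k,v}|=1$. Apply Proposition~\ref{prop:array} with $J=1$ and $m_1=2K$. Take $(u,b)=(q,(2K)^\kappa)$ if $Kd\le n$, and $(u,b)=(2,1)$ otherwise. Since $\Lambda\le C\log n$, the result follows. \qed

\subsection{Proof of Theorem~\ref{thm:drift}(ii)}\label{app:drift}

For every integer $k\ge1$, define
\[
\bm\varphi_i(k)=\sum_{j\le\min\{\max(k,i),n\},\ j\ne i}\bm\pi_{ij}.
\]
Then $\bm\varphi_i(k)=(k-1)\bm g_{i,k}$ for $\max(i,2)\le k\le n$, and $\|\bm\varphi_i(k)\|_{L^q}\le\max(k,i)$ by (A1). The increment $\bm\varphi_i(k)-\bm\varphi_i(k-1)$ equals $\bm\pi_{ik}$ if $i<k\le n$, and vanishes otherwise.

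\emph{Step 1: expansion.} Fix an integer $s\ge0$ with $2^s<n$. For $0\le\ell<s$, divide $[2^s,2^{s+1}]$ into $2^\ell$ closed intervals of length $2^{s-\ell}$, called the intervals of level $\ell$. For such an interval $I=[x,y]$ with midpoint $z$, put
\[
\Delta_I\bm\varphi_i=\bm\varphi_i(z)-\tfrac12\{\bm\varphi_i(x)+\bm\varphi_i(y)\}.
\]
Let $\chi_I$ be the tent function supported on $I$ with $\chi_I(z)=1$. Successive linear interpolation gives the Faber--Schauder expansion
\begin{equation}\label{eq:schauder}
\bm\varphi_i(k)=\Big(2-\frac k{2^s}\Big)\bm\varphi_i(2^s)+\Big(\frac k{2^s}-1\Big)\bm\varphi_i(2^{s+1})+\sum_I\chi_I(k)\,\Delta_I\bm\varphi_i
\end{equation}
for integers $k\in[2^s,2^{s+1}]$. At most one interval of each level contributes.

For each $s$ we form the following groups of entries $\bm Y_{i,v}$. All of them are set to zero when $i>2^{s+1}$.
\begin{itemize}
\item The \emph{endpoint group} consists of $2^{-s}\bm\varphi_i(2^s)$ and $2^{-s}\bm\varphi_i(2^{s+1})$.
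\item The \emph{regular group} of level $\ell$ consists of $2^{-s}\Delta_I\bm\varphi_i\,\one\{I\subset[i,n]\}$, for $I$ of level $\ell$.
\item The \emph{boundary group} of level $\ell$ consists of $2^{-s}\Delta_I\bm\varphi_i\,\one\{I\not\subset[i,n]\}$, for $I$ of level $\ell$.
\end{itemize}
In total there are $J\le C(\log n)^2$ groups and $|V|\le Cn$ entries. For $2^s<k\le\min(2^{s+1},n)$, divide \eqref{eq:schauder} by $k-1\ge2^s$. This gives \eqref{eq:expansion} with $\sum_v|c_{k,v}|\le1+2s\le C\log n$.

A boundary entry vanishes unless $i$ or $n$ is an interior point of $I$, since otherwise $\bm\varphi_i$ is constant on any $I\not\subset[i,n]$. We may therefore take $m_j=2$ for the endpoint and boundary groups. For a regular group of level $\ell$ we take $m_j=2^\ell$.

\emph{Step 2: moments.} Every entry has $L^q$ norm at most $4$. For $I=[x,y]\subset[i,n]$,
\[
\Delta_I\bm\varphi_i=\frac12\sum_{j=x+1}^{z}(\bm\pi_{ij}-\bm\pi_{i,j+z-x}).
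\]
By (A3$'$) and $2^s<n$, a regular entry of level $\ell$ thus has $L^r$ norm at most $2^{-\ell(1+\nu)}$. Let $\tau\in[0,1]$, and interpolate between $L^r$ and $L^q$ with weight $\tau/(1+\nu)$ on $L^r$. For regular entries this yields
\begin{equation}\label{eq:interp}
\|\bm Y_{i,v}\|_{L^t}\le4\cdot2^{-\ell\tau},\qquad\text{where }\ \frac1t=\frac1q+\tau\delta .
\end{equation}

First take $\tau=\alpha$. Then $1/t=1/2-\alpha$. The hypothesis of Proposition~\ref{prop:array} therefore holds for all groups with $1/2-1/u=\alpha$ and $b=8$.

Next, for $q<\infty$, take $\tau=1/\{q(1-\delta)\}$. Since $\delta\le\kappa$, we have $q(1-\delta)\ge q/2+1>2$. In \eqref{eq:interp} we get $1/t=\tau=1/2-\beta$. For each $i$, every group then contributes at most $2\cdot4^t$ to $\sum_v\E\|\bm Y_{i,v}\|_2^t$. Hence
\[
M\le4(2nJ)^{1/t}\le8\sqrt J\,n^{1/2-\beta}.
\]
For $q=\infty$ we have $M\le4$ and $\beta=1/2$, so the last bound holds in that case too.

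\emph{Step 3: conclusion.} Proposition~\ref{prop:array} and Section~\ref{app:reduction} give
\[
\E\max_k\|\bm L_k-\bm W_k\|_2\le C\log n\,\big\{(\log n)^{9/2}(d/n)^\alpha+(\log n)^2n^{-\beta}\big\}.
\]
This proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:cusum}}

Let $\bm T_k^*=(n-k)(\bm U_k^*-\E\bm U_k^*)/(2\sqrt n)$. This is the process \eqref{eq:hoeffding} of the reversed sample at time $n-k$, and
\begin{equation}\label{eq:cusum}
\bm{\mathcal C}_n(k)-\E\bm{\mathcal C}_n(k)=2\Big(1-\frac kn\Big)\bm T_k-\frac{2k}n\,\bm T_k^* .
\end{equation}

\emph{Part (ii).} The reversed sample also satisfies (A3$'$). Build the arrays of Section~\ref{app:drift} for both orders of the sample, and attach both sets of entries to the corresponding observation $X_i$. Apply Proposition~\ref{prop:array} once, to the combined array. This changes $J$, $|V|$ and the bound on $M$ by constant factors. Sums over $i>k$ are differences $\bm S_{n,v}-\bm S_{k,v}$, so the linear parts of $\bm T_k$ and $\bm T_k^*$ are coupled jointly. Section~\ref{app:reduction} bounds both degenerate parts, and \eqref{eq:cusum} gives the claim.

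\emph{Part (i).} Let $n_1=\lfloor n/2\rfloor$ and $d_1=\min(d,n_1)$. Take the model from the proof of Theorem~\ref{thm:drift}(i) with sample size $n_1$ and dimension $d_1$, and pad the kernel with zero coordinates. Append $n-n_1$ observations equal to $(0,e_1)$. All $\bm\theta_{ij}$ and $\bm f_{ij}$ still vanish, and $\bm\pi_{ij}=\bm 0$ for $i>n_1$. By the last sentence in the proof of Lemma~\ref{lem:trend}, (A3$'$) holds once $c_0$ is divided by $3$.

By \eqref{eq:partialy} and the form of the appended terms, every $y_j$ and every partial sum $\sum_{j\le k}y_j$ has $\ell^1$ norm at most $2n$. For $k>n_1$, the weights \eqref{eq:weights} therefore have $\ell^1$ norm at most $4n/n_1\le10$. The reversed weights that matter are
\[
w^*_{i,k}=\frac1{n-k-1}\sum_{j>k,\ j\ne i}y_j,\qquad 0\le k<i\le n_1,
\]
and they have $\ell^1$ norm at most $6n/(n/2)=12$. So (A1) holds in both orders.

At the times $k_v\le n_1$ of Lemma~\ref{lem:trend}, identity \eqref{eq:cusum} reads
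\[
\frac{\sqrt n\,\bm{\mathcal C}_n(k_v)}{2(1-k_v/n)}
=\sum_{i\le N}\zeta_ie_v+\sum_{N<i\le k_v}\zeta_iw_{i,k_v}-\frac{k_v}{n-k_v}\sum_{k_v<i\le n_1}\zeta_iw^*_{i,k_v}.
\]
Since $k_v\le n-k_v$, these columns have the form required by Lemma~\ref{lem:obstruction}, with $(n_1,d_1)$ in place of $(n,d)$. Also $2(1-k_v/n)\ge1$. As in \eqref{eq:twolower}, we conclude that with probability at least $1/256$,
\[
\mathcal E(\bm{\mathcal G})\ge c\sqrt{n_1/n}\,\big\{(d_1/n_1)^\alpha+n_1^{-\beta}\big\}\ge c\rho_2/2 .
\]
This completes the proof. \qed

\end{document}
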